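# Block Coordinate Descent for 0/1 Deep Neural Networks: Convergence via Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network (DNN) with step activations and a hardmax output computes the same map when its weights are multiplied by a positive number. We use this fact to give a short proof of the convergence theorem of Zhang, Zhou, Li and Xiu for block coordinate descent (BCD) on such networks. Comparing each new weight matrix with two multiples of the old one shows that the objective drops by a fixed amount in every iteration that ends with nonzero weights. Hence the weights vanish and the iterates become constant after finitely many steps, and stationarity can be read off the update rules. The proof needs no subsequences and no closed-form solutions for the discontinuous sub-problems. It also removes the theorem's hypothesis on unique maximal entries.

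## I. Introduction

Networks activated by the step function, called 0/1 DNNs, offer no useful gradient to backpropagation. Zhang, Zhou, Li and Xiu [1] proposed training them by BCD on a penalized model. Their main result [1, Theorem 4] consists of a descent inequality, the convergence of the objective values and successive differences, and the stationarity of accumulation points. In this paper, we prove all three by a more direct argument.

### A. 0/1 DNNs with $\ell_{2,0}$-regularization

Consider $h$ layers of widths $d_1,\dots,d_h$, inputs $X\in\mathbb R^{d_0\times N}$, and labels $Y\in\mathbb R^{d_h\times N}$ with one-hot columns. For $i<h$, the step function $\sigma_i$ replaces the positive entries of a matrix by $1$ and the others by $0$. The hardmax $\sigma_h$ replaces the maximal entries of each column by $1$ and the others by $0$. Given $\lambda,\gamma>0$, the training problem for the weights $W_i\in\mathbb R^{d_i\times d_{i-1}}$ is

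$$
\min\ \frac1{2N}\big\|Y-\sigma_h(W_h\cdots\sigma_1(W_1X))\big\|^2+\sum_{i=1}^h\Big(\lambda\|W_i\|_{2,0}+\frac\gamma2\|W_i\|^2\Big),\tag{1}
$$

where $\|W\|_{2,0}$ is the number of nonzero columns of $W$.

### B. Prior Arts

**a) Convergence of BCD** is usually proved by establishing descent and then passing to the limit along a subsequence [2], [3]. Results for neural networks [4]–[7] concern continuous activations and do not apply to (1). The only earlier proof we know for (1) is the one in [1], which also follows this route. It takes limits in closed-form expressions for the sub-problems. To do so, it sorts the samples into three index sets and extracts further subsequences on which these sets and the supports of the weights are constant.

**b) Scale invariance** is known to interact with weight decay. Van Laarhoven [8] observed that weight decay shrinks a normalized network without changing the function it computes. Ergen et al. [9] noted that the hidden weights of a threshold network can be sent towards zero at no cost in the loss. Elser and Lal [10] train threshold networks under norm and margin constraints, which fix the scale. We borrow the observation of [8], [9], together with the classical orthogonality of a projection onto a cone and its residual [11]. To our knowledge, neither has been applied to the iterates of [1].

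### C. Motivation and contributions

The hard part of the argument in [1] is taking limits through three discontinuous functions: the step function, the hardmax and $\|\cdot\|_{2,0}$. All three are constant on open rays from the origin, so comparisons along rays avoid the discontinuities. This leads to two contributions.

- **C1)** We prove [1, Theorem 4] from two elementary lemmas, without using any external result. Lemma 1 and the descent inequality follow the standard computation, as in [1]. Lemma 2 is the new step, and it replaces the entire limiting argument.
- **C2)** We obtain a stronger conclusion under weaker hypotheses. The sequence is constant after an explicit number of iterations, and no assumption on its limit is needed. The proof also shows that this limit has zero weights.

### D. Organization and notation

Section II recalls the penalized model, Section III states the two lemmas, and Section IV presents the algorithm and the theorem. The proofs are in the Appendix. We write $[h]:=\{1,\dots,h\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. For $\beta>0$, let

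$$
\operatorname{Prox}_\beta(H):=\operatorname*{argmin}_W\ \lambda\|W\|_{2,0}+\frac1{2\beta}\|W-H\|^2 .
$$

## II. Model Reformulation

### A. The penalized model

Fix penalty parameters $\tau,\pi>0$. To treat all layers alike, put $V_0:=X$, $V_h:=Y$, $\pi_h:=1/N$, and $\pi_i:=\pi$ for $i<h$. Define

$$
\Phi(W;U,V):=\frac\tau2\|U-WV\|^2+\frac\gamma2\|W\|^2,\qquad f(W;U,V):=\Phi(W;U,V)+\lambda\|W\|_{2,0}.
$$

Gradients of $\Phi$ are taken with respect to $W$. With $S_i$ standing for $\sigma_i(U_i)$, the penalized objective of [1] is

$$
F(Z):=\sum_{i=1}^h\Big(f(W_i;U_i,V_{i-1})+\frac{\pi_i}2\|V_i-S_i\|^2\Big)\ \ge 0,\tag{2}
$$

where $Z$ collects $W_i$ and $(U_i,S_i)$ for $i\in[h]$, and $V_i$ for $i\in[h-1]$.

### B. One-sided points

The infimum of $F$ over $U_i$ need not be attained. For this reason, [1] admits one-sided points such as $0^+$, which has value $0$ and activation $1$, both as iterates and as limits. Its theorem can therefore be read in two ways, according to the set $\Gamma_i$ over which $(U_i,S_i)$ ranges.

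- In the *literal reading*, $\Gamma_i$ is the graph $\{(U,\sigma_i(U))\}$.
- In the *one-sided reading*, $\Gamma_i$ is the closure of this graph, so that $0^+$ is the pair $(0,1)$. Since $F$ is continuous and coercive in $(U_i,S_i)$, its minimum over the closure exists and equals its infimum over the graph.

Our proof covers both readings at once. It uses only the following properties, which hold for the graphs and pass to their closures:

$$
(U,S)\in\Gamma_i\ \Longrightarrow\ S\text{ is a 0/1 matrix and }(tU,S)\in\Gamma_i\ \ \forall t>0;\qquad (Y,Y)\in\Gamma_h.\tag{3}
$$

## III. Analyzing Sub-problems

In this section, $f(\cdot)$ and $\Phi(\cdot)$ abbreviate $f(\cdot\,;U,V)$ and $\Phi(\cdot\,;U,V)$.

### A. The sub-problem in $W$

The algorithm updates each weight matrix to a fixed point of the proximal gradient map. The first lemma compares such a point with any other matrix.

**Lemma 1.** *If $W^+\in\operatorname{Prox}_\beta(W^+-\beta\nabla\Phi(W^+))$, then for every $W$,*

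$$
f(W^+)\le f(W)-\frac{\gamma-1/\beta}{2}\|W-W^+\|^2 .
$$

*In particular, $W^+$ is a global minimizer of $f$ when $\gamma\ge1/\beta$.*

### B. The sub-problems in $U$ and $W$ together

The second lemma says that, directly after an update of $U$, minimizing over $W$ either returns zero or gains a fixed amount.

**Lemma 2.** *Let matrices $W,V,A$ and a number $L\ge\gamma+\tau\|V\|^2$ be given. Suppose that*

$$
(U,S)\in\operatorname*{argmin}_{(U',S')\in\Gamma_i}\ \frac\tau2\|U'-WV\|^2+\frac{\pi_i}2\|A-S'\|^2
$$

*and that $W^+$ is a global minimizer of $f(\cdot\,;U,V)$. If $W^+\neq0$, then*

$$
W\ne0\qquad\text{and}\qquad f(W)-f(W^+)\ge\lambda\gamma^2/L^2 .
$$

## IV. Block Coordinate Descent

### A. Algorithmic design

We study Algorithm 2 of [1], with a fixed $\beta>0$ and an arbitrary starting point $Z^0$. To pass from $Z^k$ to $Z^{k+1}$, it performs the following updates for $i=h,h-1,\dots,1$, omitting (4) when $i=h$:

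$$
V_i^{k+1}=\operatorname*{argmin}_V\ \frac\tau2\|U_{i+1}^{k+1}-W_{i+1}^{k+1}V\|^2+\frac\pi2\|V-S_i^k\|^2,\tag{4}
$$

$$
(U_i^{k+1},S_i^{k+1})\in\operatorname*{argmin}_{(U,S)\in\Gamma_i}\ \frac\tau2\|U-W_i^kV_{i-1}^k\|^2+\frac{\pi_i}2\|V_i^{k+1}-S\|^2,\tag{5}
$$

$$
W_i^{k+1}\in\operatorname{Prox}_\beta\big(W_i^{k+1}-\beta\nabla\Phi(W_i^{k+1};U_i^{k+1},V_{i-1}^k)\big).\tag{6}
$$

Here $V_0^k=X$ and $V_h^k=Y$ for all $k$, and ties may be broken arbitrarily. As in the analysis of [1], a sequence generated by the algorithm is one that satisfies these relations at every step.

### B. Convergence analysis

The notion of stationarity is that of [1, Definition 2].

**Definition 1.** A point $Z^*$ is *stationary* if, for some $\beta>0$, relations (4)–(6) hold in all layers with the superscripts $k$ and $k+1$ replaced by $*$.

Write $F^k:=F(Z^k)$. The following constants depend only on the data, the parameters and $F^0$:

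$$
M:=\max\Big\{\|X\|,\ \sqrt{N\max_i d_i}+\sqrt{2F^0/\pi}\Big\},\qquad L:=\gamma+\tau M^2,\qquad K:=\Big\lfloor\frac{F^0L^2}{\lambda\gamma^2}\Big\rfloor+1 .
$$

**Theorem 1.** *Let $\{Z^k\}_{k\ge0}$ satisfy (4)–(6), in either reading.*

*a) For every $k\ge0$,*

$$
F^{k+1}-F^k\le-\frac{\gamma-1/\beta}2\sum_{i=1}^h\|W_i^{k+1}-W_i^k\|^2-\frac\pi2\sum_{i=1}^{h-1}\|V_i^{k+1}-V_i^k\|^2 .
$$

*b) If $\gamma\ge1/\beta$, then $\{F^k\}$ is non-increasing and convergent. Moreover, $W_i^{k+1}-W_i^k\to0$ and $V_i^{k+1}-V_i^k\to0$ for all $i$.*

*c) If $\gamma\ge1/\beta$, then every accumulation point is stationary. In fact, there is a stationary point $Z^*$ such that $Z^k=Z^*$ for all $k>K$. It satisfies $W_i^*=0$, $U_i^*=0$ and $S_i^*=V_i^*$ for all $i\in[h]$.*

Parts a) and b) are those of [1, Theorem 4]. Part c) there asserts only stationarity, and it assumes that $\gamma>1/\beta$ and that each column of $W_h^*V_{h-1}^*$ has a unique maximal entry.

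**Remark 1.** Suppose that $d_h\ge2$ and $\gamma\ge1/\beta$. Since $W_h^*=0$, the hypothesis on unique maximal entries is never met, so it must be removed for c) to have content. The one-sided points of [1] are also indispensable: the pair $(0,Y)$ is not on the graph of the hardmax, so no run can continue forever in the literal reading.

**Remark 2.** Zero weights are forced by Definition 1 itself, for every $\beta>0$. Fix a layer of a stationary point, and put $B:=WV$ and $G:=\nabla\Phi(W)$. Testing (6) with $tW$ for $t>0$ gives $\langle G,W\rangle=0$. On the other hand, (7) in the Appendix gives $\langle G,W\rangle=\tau\|B-U\|^2+\gamma\|W\|^2$. Hence $W=0$.

**Remark 3.** The proof of finite termination uses (6) only to know that $W_i^{k+1}$ minimizes $f$. It therefore also covers exact minimization in every block, the scheme from which [1] derives its algorithm. In the one-sided reading, that scheme is well defined from every starting point, because $f$ is lower semicontinuous and coercive.

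### C. Implementation of BCD

Algorithm 3 of [1] implements (5) for $i=h$ through the formula in [1, Lemma 1]. For each column, the formula takes the cheaper of two options: keep the column, or raise its labelled entry just above the maximum. The original proof of c) also relies on this formula. However, the formula need not solve (5), and the theorem does not extend to that implementation.

**Example 1.** Let $h=1$. Take as samples the six permutations of $(1,2,-2)$, each labelled by the position of its entry $1$. Set $\tau=1/4$, $\gamma=1/2$, $\beta=4$, $\lambda=1/16$ and $W^0=I$.

In (5), keeping the column $(1,2,-2)$ costs $1/6$. The formula returns $(2^+,2,-2)$, which costs $1/8$, whereas $(1.5^+,1.5,-2)$ costs only $1/16$. So the formula yields the non-optimal pair $(U,S)=(X+Y,Y)$.

Since $YX^\top=2I$, we have $\nabla\Phi(I;X+Y,X)=(\gamma-2\tau)I=0$. Also, $\operatorname{Prox}_\beta(I)=\{I\}$ because $\lambda<1/(2\beta)$. The implementation therefore stays forever at a non-stationary point, although $\gamma>1/\beta$ and each column of $WX$ has a unique maximal entry.

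By working with (5) directly, our proof also closes this gap in the original argument for Algorithm 2. The experiments in [1] use Algorithm 3 with $\gamma<1/\beta$, and we make no claim about them.

## V. Conclusion

The convergence theorem for BCD on 0/1 DNNs follows from scale invariance. Every iteration that ends with nonzero weights uses up a fixed part of a nonnegative objective, so the method stops after finitely many steps. It stops at zero weights, which shows that stationarity for (2) says nothing about the quality of the trained classifier. A guarantee of that kind calls for a model that fixes the scale, for instance through margins as in [10].

## Appendix: Proofs of All Theorems

### A. Proof of Lemma 1

Put $G:=\nabla\Phi(W^+)$ and $D:=W-W^+$. Comparing $W^+$ with $W$ in the definition of $\operatorname{Prox}_\beta$ gives

$$
\lambda\|W^+\|_{2,0}\le\lambda\|W\|_{2,0}+\langle G,D\rangle+\frac1{2\beta}\|D\|^2 .
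$$

Since $\Phi$ is $\gamma$-strongly convex, $\Phi(W^+)\le\Phi(W)-\langle G,D\rangle-\frac\gamma2\|D\|^2$. Adding the two inequalities proves the claim. ∎

### B. Proof of Lemma 2

Put $B:=WV$. By (3), the pair $(tU,S)$ is feasible for all $t>0$, so $\|tU-B\|^2$ is minimal at $t=1$. Differentiating gives $\langle U,B-U\rangle=0$, and hence

$$
\|U\|\le\|B\|,\qquad\langle B-U,B\rangle=\|B-U\|^2\ge0.\tag{7}
$$

Note also that $\tau\|B\|^2+\gamma\|W\|^2\le L\|W\|^2$. We now compare $W^+$ with two multiples of $W$. The first is $0$, which gives

$$
f(W^+)\le f(0)=\frac\tau2\|U\|^2\le\frac L2\|W\|^2.\tag{8}
$$

The second is $(1-\theta)W$ with $\theta:=\gamma/L$. It has no more nonzero columns than $W$, so

$$
\begin{aligned}
f(W)-f(W^+)&\ge\Phi(W)-\Phi((1-\theta)W)\\
&=\theta\big(\tau\langle B-U,B\rangle+\gamma\|W\|^2\big)-\frac{\theta^2}2\big(\tau\|B\|^2+\gamma\|W\|^2\big)\\
&\ge\Big(\theta\gamma-\frac{\theta^2L}2\Big)\|W\|^2=\frac{\gamma^2}{2L}\|W\|^2 .
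\end{aligned}\tag{9}
$$

If $W^+\ne0$, then $f(W^+)\ge\lambda$, and (8) yields $\|W\|^2\ge2\lambda/L>0$. Inserting this bound into (9) completes the proof. ∎

### C. Proof of Theorem 1

**a)** We track $F$ through one iteration. Update (4) minimizes $F$ over $V_i$, in which $F$ is $\pi$-strongly convex, so it lowers $F$ by at least $\frac\pi2\|V_i^{k+1}-V_i^k\|^2$. Update (5) minimizes $F$ over $(U_i,S_i)$, so it does not raise $F$. By Lemma 1, update (6) changes $F$ by at most $-\frac{\gamma-1/\beta}2\|W_i^{k+1}-W_i^k\|^2$. Summing over the updates gives a).

**b) and c)** Let $\gamma\ge1/\beta$. Then no update raises $F$, so $\{F^k\}$ is non-increasing. For $i\in[h-1]$, this gives $\frac\pi2\|V_i^k-S_i^k\|^2\le F^0$. Since $S_i^k$ is a 0/1 matrix and $V_0^k=X$, we get $\|V_i^k\|\le M$ for $0\le i<h$ and all $k$. By Lemma 1, update (6) returns a global minimizer. Therefore Lemma 2 applies to every pair of updates (5), (6), with the same constant $L$.

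Suppose that $W_i^k\ne0$ for some $i$ and some $k\ge1$. Applying Lemma 2 backwards from iteration $k$ shows that $W_i^k,\dots,W_i^1$ are all nonzero, and that each of the first $k$ iterations lowers $F$ by at least $\lambda\gamma^2/L^2$. As $F\ge0$, it follows that $k\lambda\gamma^2/L^2\le F^0$, that is, $k<K$.

Now let $k\ge K$, so that all weights in (4) and (5) are zero. Then (4) gives $V_i^{k+1}=S_i^k$ for $i<h$, and the objective in (5) becomes

$$
\frac\tau2\|U\|^2+\frac{\pi_i}2\|V_i^{k+1}-S\|^2 .
$$

Its infimum over $\Gamma_i$ is $0$. Indeed, by (3) we may test it with $(tU_i^k,S_i^k)$ if $i<h$, or with $(tY,Y)$ if $i=h$, for arbitrarily small $t>0$. Hence the minimizer chosen in (5) is $(0,V_i^{k+1})$. For every $k\ge K$ we thus have

$$
W_i^{k+1}=0,\quad U_i^{k+1}=0\quad(i\in[h]),\qquad S_i^{k+1}=V_i^{k+1}=S_i^k\quad(i\in[h-1]),\qquad S_h^{k+1}=Y .
$$

So $Z^k$ equals one point $Z^*$ of the stated form for all $k>K$, and b) follows. Finally, relations (4)–(6) at $k=K+1$ have $Z^k=Z^{k+1}=Z^*$, which is exactly Definition 1. This proves c). ∎
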